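# Approximating the strength of a graph in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a connected unweighted multigraph with $n$ vertices and $m$ edges, we compute a fractional packing of spanning trees and a partition of the vertices that together determine the strength within a factor $1+\varepsilon$. The algorithm is deterministic. On a word RAM it takes time $O((m+n/\varepsilon)\log(1/\varepsilon)/\varepsilon)$ and space $O(m+n/\varepsilon)$. Both bounds are linear for fixed $\varepsilon$, whereas earlier approximation schemes lose logarithmic factors in $n$ in their running time. The packing is returned in a compact form from which any of its trees is obtained in time $O(n)$. For positive integer weights that fit in a word, we obtain a compactly described packing and a partition with the same guarantee in time $O(m\log\log n)$ for fixed $\varepsilon$.

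**Key-words:** strength of a graph, tree packing, partition, approximation scheme, linear time.

## 1 Introduction

This paper is about the time needed to approximate the *strength* of a graph, Cunningham's measure of how costly it is to break a network into pieces [6]. Let $G=(V,E)$ be connected, with $n\ge2$ vertices, $m$ edges and positive weights $w$. Parallel edges are allowed. For a partition $P$ of $V$, let $\delta P$ be the set of edges joining different classes. The strength is

$$\sigma_w(G)=\min_{|P|\ge2}\frac{w(\delta P)}{|P|-1}.\tag{1}$$

We call the quotient the *ratio* of $P$, and write $\sigma(G)$ when all weights are 1. A *packing* assigns coefficients $\lambda_T\ge0$ to the spanning trees so that $\sum_{T\ni e}\lambda_T\le w(e)$ for every edge $e$. Its *value* is $\sum_T\lambda_T$. The theorem of Tutte and Nash-Williams has the following fractional form.

**Theorem 1 ([22, 18])** *The largest value of a packing is $\sigma_w(G)$.*

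Exact algorithms for (1) go back to Cunningham [6]. For polynomially bounded weights, the time $nm^{1+o(1)}$ (see [3]) was recently reduced to randomized $m^{1+o(1)}$ by Chandrasekaran and Sagar [4], using almost-linear maximum flow algorithms.

Plotkin, Shmoys and Tardos gave an approximation scheme whose time grows with $\sigma(G)$ [19]. Galtier removed this dependence for unweighted multigraphs, with time $O(m\log^2(n)\log(m/n)/\varepsilon^2)$ and space $O(m)$ [12, Theorem 2]. Chekuri and Quanrud obtained an implicitly represented packing of a weighted graph in time $O(m\log^3(n)/\varepsilon^2)$ [5]. Quanrud's push-relabel algorithm approximately tests for $k$ disjoint spanning trees in time $\tilde O(m+kn/\varepsilon)$, where $\tilde O$ hides logarithmic factors [20]. With random sampling it approximates the weighted strength, without a packing, in time $\tilde O(m+n/\varepsilon^3)$. Even for fixed $\varepsilon$, all these bounds are superlinear on sparse graphs.

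Linear time has recently been reached for two related problems. Grigorescu and Taziki gave a linear-time approximation scheme for the densest subgraph [14]. Like ours, it works on a shrinking sequence of graphs. Gholami, Hajiaghayi and Mittal [13], and then Sun [21], found a minimum cut in deterministic linear time, using forest packings and contraction. A minimum cut determines the strength within a factor 2 only.

We give what is, to our knowledge, the first linear-time approximation scheme for the strength of an unweighted multigraph (Theorem 2). For word-size integer weights and fixed $\varepsilon$ the time is $O(m\log\log n)$ (Theorem 3). Both results are for the word RAM and, as in [5], the packing is fractional and compactly represented. Our space bound exceeds that of [12] when $\varepsilon$ is much smaller than $n/m$.

The algorithm starts from the nested forests of [12]. Its rule for evicting and reinserting edges is a form of the matroid push-relabel method of Frank and Miklós [8], with the ordered forests and truncated height of Quanrud [20]. Packing by that method uses about $\log(n)/\varepsilon$ levels. We stop after $O(1/\varepsilon)$ levels, contract the graph, and repeat with more levels on the smaller graph. The contracted sets need not have large strength. The main point is that the forests of the successive graphs can nevertheless be glued into spanning trees while losing only one level per contraction.

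Section 2 provides data structures whose cost per edge does not grow with $n$, and reduces the problem to an approximate test. Section 3 treats unweighted graphs and Section 4 weighted graphs.

## 2 Some basic tools

We use a word RAM with multiplication and division, whose words have $\Omega(\log(m/\varepsilon))$ bits. Logarithms are in base 2, and count as at least 1 in complexity bounds. The graph $G/P$ is obtained by contracting each class of $P$. Loops are always deleted, and the other edges keep their identity. A partition of $G/P$ gives a partition of $G$ with the same ratio.

We use three known deterministic results, all in linear space.

* A minimum or maximum spanning forest for word-size integer weights can be found in linear time [10].
* If a sequence of $n$ items is divided into intervals, then $q$ operations, each splitting an interval or finding the interval of an item, take time $O(n+q)$ [11, 15].
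* Top trees maintain a forest under links and cuts. They report the tree containing a node, its size, a centroid, and the lightest edge on a path. Each operation takes time logarithmic in the size of the trees involved [1].

### 2.1 Chains of partitions

**Definition 1** *A chain is a sequence of partitions $P_1,\dots,P_B$ of $V$, each refining the previous one. To insert an edge, take the least $b$ such that its ends lie in different classes of $P_b$, and merge these two classes of $P_b$. The edge then has position $b$. If there is no such $b$, the edge is discarded.*

An insertion leaves a chain. We store a chain as an ordering of $V$ with a number in $\{0,\dots,B\}$ on each gap between consecutive vertices. The classes of $P_b$ are obtained by cutting at all gaps whose number is less than $b$. This takes space $O(n)$, whatever $B$ is.

The next fact extends the scan of Nagamochi and Ibaraki [17], which handles the case where all classes are initially singletons.

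**Fact 1** *A batch of $f$ edges can be inserted, in an order chosen by the algorithm, in time $O(n+f)$. This includes computing their positions and the new chain.*

PROOF. Write $P_b$ for the partitions before the batch and $P'_b$ for the current ones. Put $P_0=\{V\}$, and let $P_{B+1}$ consist of singletons. We mark classes of $P_0,\dots,P_B$, separately for each index. At first only the class of $P_0$ is marked. Let $r(x)$ be the largest $b$ for which the class of $x$ in $P_b$ is marked. Its classes of smaller index will always be marked too.

Repeat the following until every vertex is scanned.

1. Choose an unscanned $v$ with maximum $r(v)$, and record $\gamma(v):=r(v)$. Declare $v$ scanned and mark its classes in $P_1,\dots,P_B$.
2. Take in turn each edge $vx$ of the batch with $x$ unscanned. If $r(x)=B$, discard it. Otherwise give it position $b=r(x)+1$ and mark the class of $x$ in $P_b$.

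Let $v$ be the last scanned vertex. We claim that for $1\le b\le B$:

(i) every unmarked class of $P_b$ is a class of $P'_b$;

(ii) every unscanned $x$ with $r(x)\ge b$ is in the class of $v$ in $P'_b$.

By (i) and (ii), an unscanned $x$ is in the class of $v$ in $P'_b$ exactly when $b\le r(x)$. So item 2 performs correct insertions, and it preserves both properties. Now let $v'$ be the next vertex chosen. For $b\le\gamma(v')$, the vertices $v$ and $v'$ are in the same class of $P'_b$, and no new class is marked. For $b>\gamma(v')$, no unscanned vertex had $r\ge b$. After the marking, those with $r\ge b$ all lie in the class of $v'$ in $P_b$. This second case also covers the first vertex, and the claim follows.

The scanning order, with $\gamma(v')$ on the gap before $v'$, represents the new chain. Indeed, if $b\le\gamma(v')$, then $v'$ is in the same class of $P'_b$ as its predecessor. If $b>\gamma(v')$, then just before $v'$ is chosen, (i) shows that no class of $P'_b$ contains both scanned and unscanned vertices. Every later insertion joins two of the vertices unscanned at that moment, so no class ever crosses this gap.

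It remains to implement the scan. The distinct classes of $P_0,\dots,P_{B+1}$ form a tree with fewer than $2n$ nodes, each an interval of the old ordering. Let $t(X)$ be the largest $b$ with $X\in P_b$. If $|X|>1$, this is the least gap number inside $X$, and cutting at the gaps with that number gives the children of $X$. One pass with a stack builds this tree.

For unscanned $x$, call its class in $P_{r(x)+1}$ a *block*, with *key* $r(x)$. The blocks partition the unscanned vertices. We keep them in buckets by key, with the nonempty buckets in a sorted doubly linked list.

In item 2 the key of one block $X$ increases by one. If it reaches $t(X)$, then $X$ is replaced by its children, with that key. In item 1 we walk from a block of maximum key down to a leaf $v$. For each internal node $Y$ on this walk, its children off the walk become blocks with key $t(Y)$. These keys increase along the walk and exceed all old keys, so their buckets are appended to the list.

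Each list operation takes constant time, and each node of the tree is replaced by its children at most once. Finally, the intervals are only ever split, so finding the block of $x$ costs $O(n+f)$ over the whole scan. □

### 2.2 Maximum spanning forests

Batches of insertions into a spanning forest can be handled faster than single insertions; Anderson, Blelloch and Tangwongsan proved this with expected time bounds [2]. We give the deterministic version that we need. It combines Frederickson's clusters [9] with Eppstein's contraction of safe edges [7].

**Fact 2** *Let $z\ge2$ be an integer. After initialization in time $O(n)$, one can maintain a maximum spanning forest of an initially empty graph on $n$ vertices, with integer priorities, so that a batch of $f\ge1$ new edges takes amortized time $O((f+n/z)\log z)$. The edges that leave or fail to enter the forest are reported. The space is $O(n)$, plus $O(f)$ during a batch.*

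PROOF. Represent each vertex by a path of nodes, whose edges have priority above all the others. A new edge is attached to two new nodes, appended to the paths of its ends. Thus degrees are at most 3. Break ties between priorities by serial numbers. When a batch ends with more than $5n$ nodes, rebuild the structure by inserting the current forest into an empty structure as one batch. At least $n$ insertions pay for each rebuilding.

We partition the forest into subtrees of at most $3z$ nodes, called *clusters*, each stored in a top tree. Between batches, every cluster with fewer than $z$ nodes is a whole component. So there are at most $5n/z$ *outer* edges joining clusters, and we keep a list of them.

In a batch, make each new node a cluster, and declare all new edges outer, including those extending the paths. Call the ends of the outer edges *terminals*. There are $O(f+n/z)$ of them, and this set stays fixed during the batch. Treat the terminals one by one. If the cluster of a terminal contains an earlier terminal, cut the edge of least priority between the two and declare it outer. In the end each cluster contains at most one terminal.

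Let $I$ be the graph formed by the edges initially inside clusters, with all terminals identified. Each cut removes the least edge of a cycle of $I$, and the remaining edges are acyclic in $I$. So they form its maximum spanning forest. Suppose one of them were the least edge of a cycle of the whole graph. It would be the least edge of a path between two terminals inside an initial cluster, hence of a cycle of $I$, which is impossible. All remaining cluster edges therefore belong to the new maximum spanning forest. We find the rest of that forest in time $O(f+n/z)$ by contracting the clusters that meet outer edges.

To restore the sizes, go through the surviving outer edges. When one meets a cluster of fewer than $z$ nodes, link its two clusters. The result has fewer than $4z$ nodes. If it has more than $3z$, cut off the largest branch at a centroid. Since degrees are at most 3, both parts have between $z$ and $3z$ nodes. During this pass a node in a cluster of size at least $z$ stays in such a cluster, so one pass suffices. In all we use $O(f+n/z)$ operations on trees of size $O(z)$. □

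### 2.3 Reduction to a test

A first estimate comes from Matula's contraction argument [16].

**Fact 3** *In an unweighted graph, a partition of ratio at most $4\sigma(G)$ can be found in time $O(m)$.*

PROOF. Suppose the current contraction of $G$ has $m'$ edges and $n'\ge2$ vertices. Its vertices form a partition of $V$ of ratio $\rho=m'/(n'-1)$. Insert each edge once in a chain of $B=\lceil\rho/2\rceil$ partitions into singletons, contract $P_B$, and repeat. A surviving edge has position less than $B$, so at most $(B-1)(n'-1)<m'/2$ edges survive. By Fact 1, we reach a single vertex in total time $O(m)$.

Fix a minimum cut, of size $\kappa$, and consider the first contraction that merges vertices from its two sides. For each $b\le B$, the edges of position $b$ connect these vertices. Hence $\kappa\ge B\ge\rho/2$. Every partition with at least two classes has $|\delta P|\ge\kappa|P|/2$, so $\sigma(G)\ge\kappa/2$. The least $\rho$ encountered is therefore at most $4\sigma(G)$. □

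**Definition 2** *Let $k>0$, and let $1/\eta\ge4$ be an integer. A $(k,\eta)$-test returns either a packing of value at least $k/(1+\eta)^2$ or a partition of ratio at most $(1+\eta)^2k$.*

**Fact 4** *Suppose a partition of ratio $\tau\le4\sigma_w(G)$ is given. A packing and a partition whose value and ratio are within a factor $1+\varepsilon$ can be found by a sequence of tests with $\tau/16\le k\le\tau$. The $t$-th test has $\eta=\Theta((3/4)^t)$, and all tests have $\eta=\Omega(\varepsilon)$.*

PROOF. A $(\tau/8,1/4)$-test cannot return a partition, so it returns a packing of value at least $\tau/16$. Set $L=\tau/16$ and $U=\tau$. We maintain a packing of value at least $L$ and a partition of ratio at most $U$.

While $\Delta:=U-L>\varepsilon L$, run a test with $k=(L+U)/2$ and $\eta=1/\lceil12U/\Delta\rceil$. Since $3\eta k\le\Delta/4$, its outcome allows us to set either $L:=k-\Delta/4$ or $U:=k+\Delta/4$. In both cases $\Delta$ is multiplied by $3/4$. The bounds on $\eta$ follow because $L$ and $U$ stay between $\tau/16$ and $\tau$. □

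## 3 A linear-time approximation

**Theorem 2** *Let $G$ be a connected unweighted multigraph with $n\ge2$, and let $0<\varepsilon\le1/2$. A deterministic algorithm finds a partition $P$, and a representation of spanning trees $T_1,\dots,T_p$ with a common coefficient $\lambda>0$, such that*

$$\lambda\,|\{i:e\in T_i\}|\le1\quad\text{for all }e\in E,\qquad p\lambda\le\sigma(G)\le\frac{|\delta P|}{|P|-1}\le(1+\varepsilon)\,p\lambda .$$

*It takes space $O(m+n/\varepsilon)$ and time*

$$O\!\left(\Big(m+\frac n\varepsilon\Big)\frac{\log(1/\varepsilon)}{\varepsilon}\right).$$

*Moreover $p=O((\sigma(G)+1/\varepsilon)\log\log(n)/\varepsilon)$, and any $T_i$ can be read from the representation in time $O(n)$.*

For fixed $\varepsilon$, even writing all the trees in full thus takes only $O(m\log\log n)$ time.

We first describe one *stage*, allowing weights so that it also serves in Section 4. Its input is a graph $H$ with $n_H\ge2$ vertices, numbers $k$ and $\eta$ as in Definition 2, positive integers $K,g,a$, and a number $N\ge n_H-1$.

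**Step 1:** Set $h:=g+(a+1)/\eta$, $z:=2^{a+3}/\eta$ and $u:=k/K$. Put $c(e):=\lfloor w(e)/u\rfloor$ copies of each edge $e$ in a *pool*. Create a chain $P_1,\dots,P_{hK}$ of partitions into singletons, and empty forests $F_1,\dots,F_K$.

**Step 2:** While the pool contains more than $KN/z$ copies, do the following.

* Remove $\lceil KN\rceil$ copies from the pool, or all of them if there are fewer, and insert them in the chain by Fact 1. Discarded copies are never used again.
* Offer each copy that receives a position $b$ to the forest $F_i$ with $i\equiv b\pmod K$, with priority $b$. Update the maximum spanning forests $F_i$ by Fact 2.
* Return to the pool the copies that leave or fail to enter a forest.

**Step 3:** For $1\le j\le h$, set $Q_j:=P_{jK}$ and $q_j:=|Q_j|-1$. Set $q_{h+1}:=n_H-1$. If some $j\le h$ satisfies $q_{j+1}+2N/z<(1+\eta)q_j$, the stage *fails* and returns $Q_j$.

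**Step 4:** Otherwise the stage *succeeds*. It returns $Q_g$ and the forests with their positions.

We only run a stage when the rounding in Step 1 satisfies

$$\sum_{e\in E(H)}\big(w(e)-u\,c(e)\big)\le kN/z.\tag{2}$$

**Lemma 1** *Let $C=\sum_ec(e)$. Given the list of the $m'$ edges with $c(e)>0$, a stage takes time $O((C+hKN)(z/K+\log z))$ and space $O(m'+KN+h)$.*

PROOF. Store the pool as a list of edges with counters. An insertion either discards a copy or merges two classes in one of the $hK$ partitions. So there are at most $C+hKN$ insertions.

An iteration of Step 2 makes $f>KN/z$ insertions. Since $n_H\le2N<2fz/K$, the chain is updated in time $O(f(1+z/K))$. The forests that receive offers are updated in total amortized time $O((f+Kn_H/z)\log z)=O(f\log z)$. Initialization takes time $O(m'+KN)$. Counting the gaps gives all the $q_j$ in time $O(n_H+h)$. The space bound follows from Facts 1 and 2. □

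**Lemma 2** *At the end of Step 2, let $1\le b\le hK$ and $b\equiv i\pmod K$. The components formed by the copies in $F_i$ of position at least $b$ are the classes of $P_b$.*

PROOF. The forest $F_i$ is a maximum spanning forest of all the offers ever made to it. So its copies of position at least $b$ form the same components as the offers of position at least $b$. The offers of position exactly $b$ are the insertions that built $P_b$. An offer of larger position has both ends in one class of $P_b$, since the partitions form a chain. □

**Lemma 3** *If the stage fails, it returns a partition of ratio less than $(1+\eta)k$. If it succeeds, then*

$$|Q_g|-1\le2^{-a}N\qquad\text{and}\qquad w(\delta Q_g)\le2^{-a}kN.$$

PROOF. Let $1\le j\le h$. A copy of an edge of $\delta Q_j$ has not been discarded. It is either in the pool, or in a forest with position less than $jK$.

Each $F_i$ has at most $q_{j+1}$ copies of position less than $jK$. This is clear for $j=h$. For $j<h$, Lemma 2 shows that $F_i$ has $n_H-|P_{jK+i}|$ copies of position at least $jK+i$. It therefore has at most $|P_{jK+i}|-1\le q_{j+1}$ others.

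Hence $c(\delta Q_j)\le Kq_{j+1}+KN/z$. Multiplying by $u$ and using (2) gives

$$w(\delta Q_j)\le k\,(q_{j+1}+2N/z).\tag{3}$$

If the stage fails at $j$, then $q_j>0$, and (3) proves the first assertion.

If the stage succeeds, then $q_j\le(q_{j+1}+2N/z)/(1+\eta)$ for every $j$. As $q_{h+1}\le N$ and $(1+\eta)^{1/\eta}\ge2$, we get

$$q_{g+1}\le(1+\eta)^{-(h-g)}N+\frac{2N}{\eta z}\le\big(2^{-a-1}+2^{-a-2}\big)N.$$

Also $2N/z\le2^{-a-2}N$. Thus $q_g\le q_{g+1}+2N/z\le2^{-a}N$, and (3) with $j=g$ finishes the proof. □

We run stages on graphs $G_0=G,G_1,\dots$, where $G_{s+1}$ is obtained by contracting the partition returned by stage $s$. The index $s$ identifies the parameters and objects of that stage. We stop when a stage fails or a single vertex remains. Assume the second case.

For an edge $e$ of $G_s$, its *level* $\ell_s(e)$ is the largest $j\in\{1,\dots,g_s\}$ such that both ends lie in one class of $Q^s_j$. It is 0 if there is no such $j$.

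For every stage, choose a forest index $i_s\in\{1,\dots,K_s\}$ and a *threshold* $j_s\in\{1,\dots,g_s\}$. Let $D_s$ be the set of edges that have a copy in $F^s_{i_s}$ of position greater than $(j_s-1)K_s$. Give each edge of $\bigcup_sD_s$ a cost equal to the first $s$ for which it is in $D_s$. Let $T$ be a minimum spanning forest of these edges, regarded as edges of $G$. It can be computed in time $O(\sum_s|V(G_s)|)$.

**Lemma 4** *For every choice of indices and thresholds, $T$ is a spanning tree of $G$. If $e\in T$, there is a stage $s$ such that $e$ has a copy in $F^s_{i_s}$ and*

$$j_s\le\ell_s(e)+1,\qquad j_r>\ell_r(e)\quad\text{for all }r<s.\tag{4}$$

PROOF. Regard all classes as subsets of $V$. We show by induction that any two vertices in one class of $Q^s_{j_s}$ are joined by a path in $D_0\cup\dots\cup D_s$.

By Lemma 2, the components of $D_s$ in $G_s$ are the classes of $P^s_{(j_s-1)K_s+i_s}$, and $Q^s_{j_s}$ refines this partition. This gives the required path in $G_s$, and settles the case $s=0$. For $s>0$, each vertex of $G_s$ is a class of $Q^{s-1}_{g_{s-1}}$, and so lies inside a class of $Q^{s-1}_{j_{s-1}}$. By induction, the path in $G_s$ can be completed to a walk in $G$ using $D_0\cup\dots\cup D_{s-1}$.

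At the last stage $Q^s_{g_s}$ has a single class, and hence so does $Q^s_{j_s}$. Thus $T$ is a spanning tree.

Let $e\in T$ have cost $s$. One of its copies has position greater than $(j_s-1)K_s$, so $\ell_s(e)\ge j_s-1$. If $\ell_r(e)\ge j_r$ for some $r<s$, then cheaper edges would connect the ends of $e$, contradicting the minimality of $T$. □

PROOF. **[Theorem 2].** By Facts 3 and 4, it suffices to implement a $(k,\eta)$-test for $\sigma(G)/16\le k\le4\sigma(G)$. Note that $1\le\sigma(G)\le m/(n-1)$.

*Parameters.* Set

$$c=\lceil1/(\eta k)\rceil,\qquad K=\lceil ck\rceil,\qquad k'=K/c.$$

Then $k\le k'\le(1+\eta)k$, $c\le16/\eta$, and $1/\eta\le K\le k+1/\eta+1$. In particular $Kn=O(m+n/\eta)$. Every stage uses this $K$, and $k'$ in place of $k$. Every edge then has exactly $c$ copies, and the left side of (2) is zero.

For stage $s$, take

$$a_s=\lceil(3/2)^s\rceil,\qquad N_0=n-1,\qquad N_{s+1}=2^{-a_s}N_s.$$

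By Lemma 3, $|V(G_s)|-1\le N_s$ for all $s$, and $c\,|E(G_s)|\le KN_s$ for $s\ge1$. Since $\sum_{r<s}a_r\ge2((3/2)^s-1)\ge2a_s-4$, we have

$$N_s\le16\cdot4^{-a_s}\,n.\tag{5}$$

Let $S$ be the least power of two with $N_S<1$. Then $S=O(\log\log n)$, and there are at most $S$ stages. Take

$$g^*=2S/\eta,\qquad g_s=\min(2^{s+2},2S)/\eta.$$

Each $g_s$ divides $g^*$, and

$$\sum_{s<S}\frac1{g_s}\le\eta\Big(\sum_{s\ge0}2^{-s-2}+\frac12\Big)=\eta.\tag{6}$$

*Correctness.* If a stage fails, Lemma 3 gives a partition of ratio less than $(1+\eta)k'\le(1+\eta)^2k$.

Otherwise, for $i\in\{1,\dots,K\}$ and $x\in\{1/g^*,2/g^*,\dots,1\}$, let $T_{i,x}$ be the tree of Lemma 4 with $i_s=i$ and $j_s=\lceil g_sx\rceil$ for all $s$. These are our $p=Kg^*$ trees. They are represented by the forests of the stages, which have $O(Kn)$ edges in all. Each tree can be computed in time $O(\sum_s|V(G_s)|)=O(n)$.

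Fix an edge $e$, and consider the stages whose graph contains it. Put $y_0=0$ and $y_{s+1}=\max(y_s,\ell_s(e)/g_s)$. Condition (4) implies

$$y_s<x\le y_{s+1}+1/g_s.$$

Both bounds are multiples of $1/g^*$, so at most $g^*(y_{s+1}-y_s+1/g_s)$ values of $x$ satisfy (4) at stage $s$. At most $c$ forests of that stage contain a copy of $e$. Since every $y_s$ is at most 1, Lemma 4 and (6) give

$$|\{(i,x):e\in T_{i,x}\}|\le cg^*\sum_s\Big(y_{s+1}-y_s+\frac1{g_s}\Big)\le cg^*(1+\eta).$$

The coefficient $\lambda=1/(cg^*(1+\eta))$ therefore defines a packing. Its value is $p\lambda=k'/(1+\eta)\ge k/(1+\eta)$.

*Complexity.* We have $h_s=O(2^s/\eta)$. As $K\ge1/\eta$, we also have $z_s/K+\log z_s=O(2^{a_s}\log(1/\eta))$. Stage 0 has $cm=O(m/\eta)$ copies, and stage $s\ge1$ has at most $KN_s$. By Lemma 1 and (5), the test, including the contractions, takes time

$$O\Big(\frac{\log(1/\eta)}{\eta}\Big(m+Kn\sum_{s\ge0}2^{\,s-a_s}\Big)\Big)=O\Big(\Big(m+\frac n\eta\Big)\frac{\log(1/\eta)}{\eta}\Big).$$

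A stage that is actually run has $N_s\ge1$, so $a_s=O(\log n)$ and $h_s=O(\log(n)/\eta)$. The space is thus $O(m+n/\eta)$. Finally, the time bounds of the tests in Fact 4 form a geometric series, and the last test has $\eta=\Omega(\varepsilon)$. □

## 4 A weighted version

With weights, the number of edges need not shrink with the number of vertices, because many light edges may survive a stage. We postpone light edges until they matter, as is done for minimum cuts in [21]. We also use a different distribution of thresholds, which needs few levels even when there are many stages.

**Theorem 3** *Let $G$ be connected, with $n\ge2$ and positive integer weights that fit in a word, and let $0<\varepsilon\le1/2$. A deterministic algorithm finds a partition and a representation of a packing, whose ratio and value are within a factor $1+\varepsilon$, in time*

$$O\!\left(\frac{m\log^2(1/\varepsilon)}{\varepsilon^2}\,\log\frac{\log n}{\varepsilon}\right).$$

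*The packing is a multiple of the distribution of a tree determined by $O(\log n)$ independent indices with explicit distributions. Given these indices, the tree is computed in time $O(m)$.*

PROOF. Merge parallel edges, so that $\log m=O(\log n)$. A use of a merged edge can be shared among its original edges in proportion to their weights, by means of one further index, uniform in $(0,1]$.

A minimum cut of a graph with word-size integer weights can be found deterministically in time $O(m+n)$ [13, Theorem 2 and Section 35.5]; see also [21]. Its ratio is at most $2\sigma_w(G)$. By Fact 4 it remains to implement a $(k,\eta)$-test.

First contract the edges of weight at least $k$, and call the result $G_0$. A fixed spanning forest of these edges will be added to every tree. This respects their weights, since our packing will have value less than $k$. Write $E_s=E(G_s)$.

*Parameters.* Let $d=\lceil\log m\rceil$. Stage $s$ uses

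$$N_s=2^{d-s},\qquad a=1,\qquad g=1+\frac1\eta\Big\lceil\log\frac{d+1}{\eta}\Big\rceil,$$

so that $z=16/\eta$. Define

$$\mu_s(u)=u\,|\{e\in E_s:w(e)\ge u\}|+\sum_{e\in E_0:\ w(e)<u}w(e).$$

This bounds the left side of (2). Put $K_{-1}=z$. Let $K_s$ be the first number in the sequence $K_{s-1},2K_{s-1},4K_{s-1},\dots$ for which $u_s=k/K_s$ satisfies

$$\mu_s(u_s)\le kN_s/z.\tag{7}$$

The inequalities

$$|V(G_s)|-1\le N_s,\qquad w(E_s)\le kN_s\tag{8}$$

hold for $s=0$, and Lemma 3 preserves them. Hence there are at most $d+1$ stages, each with $N_s\ge1$. Since $\mu_s(u)\le mu$, the number $K_s$ exists and is at most $2^dz$.

*Correctness.* A failing stage gives a partition of ratio less than $(1+\eta)k$. If no stage fails, choose all indices and thresholds of Lemma 4 independently, with $i_s$ uniform and

$$\Pr[j_s\le j]=(1+\eta)^{j-g}\qquad(1\le j\le g).$$

Fix $e\in E_0$. For each stage whose graph contains $e$, put $y_s=\Pr[j_s\le\ell_s(e)]$. Separating the case $\ell_s(e)=0$ from the others gives

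$$\Pr[j_s\le\ell_s(e)+1]\le(1+\eta)y_s+(1+\eta)^{1-g}\le(1+\eta)y_s+\frac{\eta}{d+1}.$$

The probability that $F^s_{i_s}$ contains a copy of $e$ is at most $c_s(e)/K_s\le w(e)/k$. Moreover $\sum_sy_s\prod_{r<s}(1-y_r)\le1$. By Lemma 4 and independence,

$$\Pr[e\in T]\le\frac{w(e)}k\sum_s\Big((1+\eta)y_s+\frac{\eta}{d+1}\Big)\prod_{r<s}(1-y_r)\le(1+2\eta)\frac{w(e)}k.$$

So the distribution of $T$, multiplied by $k/(1+2\eta)$, is a packing of value at least $k/(1+\eta)^2$.

*Size of the stages.* Put $M_s=K_sN_s=kN_s/u_s$. We claim that

$$\sum_sM_s=O(mz\log z).\tag{9}$$

Call stage $s$ *refining* if $K_s>K_{s-1}$. The stages before the first refining one contribute at most $2zN_0=O(mz)$. Any later stage that is not refining has $M_s=M_{s-1}/2$. It is therefore enough to sum over the refining stages.

In such a stage (7) fails for $2u_s$, so $M_s/z<\mu_s(2u_s)/u_s$. By (8), at most $M_s/(4z)$ edges of $E_s$ have weight at least $4zu_s$. They contribute at most $M_s/(2z)$ to $\mu_s(2u_s)/u_s$. It follows that

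$$M_s\le2z\sum_{e\in E_0:\ w(e)<4zu_s}\min\Big(\frac{w(e)}{u_s},\,2\Big).$$

The quantity $w(e)/u_s$ at least doubles from one refining stage to the next. Over all refining stages, a fixed edge thus contributes $O(1)$ to these sums while $w(e)/u_s<2$, and $O(\log z)$ afterwards. This proves (9).

*Complexity.* By (8), stage $s$ has at most $M_s$ copies. Since $K_s\ge z$, Lemma 1 bounds its time by $O(hM_s\log z)$, where $h=g+2/\eta$. By (9), all the stages together take time $O(mhz\log^2z)$, which is the stated bound with $\eta$ in place of $\varepsilon$.

We must also evaluate (7) and supply each stage with its edges of weight at least $u_s$. Distribute the edges into buckets delimited by the $d+1$ possible values of $u_s$. By binary search this takes time $O(m\log\log n)$. The bucket totals give the second term of $\mu_s$.

For the first term, keep a list of the edges of the current graph whose weight is at least the current $u$. When $u$ is halved, open the next bucket, locate the ends of its edges with a union-find structure on $V$, and add those that are not loops. Each edge is treated in this way once, for a total time within $O(m\log\log n)$. After stage $s$, updating the list for the contraction costs $O(M_s)$. Summing over the tests of Fact 4 completes the proof. □

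The minimum cut algorithm serves only to start the search. It can be avoided at an additional cost of $O(m(\log\log n)^2)$. Let $b$ be the least weight in a maximum spanning tree. The tree gives a packing of value $b$, and the cut defined by its lightest edge has weight at most $mb$. A binary search over $k\in\{b,2b,\dots,2^db\}$ with $\eta=1/8$ then finds a partition of ratio at most $2(9/8)^4\sigma_w(G)<4\sigma_w(G)$.
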